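# Hierarchical Data-driven Descent with a Dimension-Free Number of Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Cloth, water and living tissue deform with many degrees of freedom, which makes worst-case guarantees for deformation estimation expensive. Hierarchical data-driven descent (Tian and Narasimhan 2015) recovers $d$ parameters to accuracy $\epsilon$ from $O(C_1^d+C_2\log 1/\epsilon)$ training samples, under relaxed Lipschitz conditions. We remove the exponential term. For compactly supported bases and pixelwise norms, the same conditions give global convergence with $O(\log 1/\epsilon)$ samples, independently of $d$, and the time per pixel falls from $2^{O(d)}$ to $2^{O(\sqrt d)}$. For deformations of bounded strain, with patch sizes proportional to their acceptance ranges, $O(\log 1/\epsilon)$ samples suffice for every basis and norm, and the time is linear in the image size. We also prove that, under the randomized Satisfiability Hypothesis, noise-tolerant estimation cannot be done in time $2^{O(d^{1/2-c})}$ for the bilinear basis, or $2^{O(d^{1-c})}$ for general bases, for any $c>0$.

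**Keywords** Non-rigid deformation · Global optimality · Sample complexity · Nearest neighbor · Dynamic programming · Lower bounds

## 1 Introduction

Aligning a template with a deformed image is a non-convex problem in many variables. Local optimization may stop at a wrong solution. Nearest neighbor regression comes with a guarantee, but needs $O(1/\epsilon^d)$ training samples.

Tian and Narasimhan (2012) reduced this number to $O(C^d\log 1/\epsilon)$ by alternating prediction and rectification. Their hierarchical method (Tian and Narasimhan 2015, Theorems 4 and 5) reduced it to $O(C_1^d+C_2\log 1/\epsilon)$. The remaining exponential term is intrinsic to that method. Its top layer returns one stored parameter vector, and improving on the trivial estimate at every corner of a $d$-dimensional cube takes $2^d$ stored vectors.

In this paper, the nearest neighbor is assembled from pieces of different training images. A fixed number of images contains all the pieces needed, however many landmarks there are.

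We make three contributions. *First*, for local bases and pixelwise norms, we obtain global convergence on the whole parameter cube with a constant number of samples per layer and time exponential only in $\sqrt d$. *Second*, when the strain is bounded and patches scale with their acceptance ranges, we obtain constant sample counts and linear time per layer for any basis and norm. *Third*, we give conditional lower bounds on instances that satisfy the relaxed Lipschitz conditions at every layer. They show that the power $1/2$ is optimal, and that the saving in time requires some structure beyond those conditions.

**Table 1** Guarantees for fixed Lipschitz parameters and image size $P$. The time excludes rendering.

| Method | Samples | Time |
|---|---|---|
| Tian and Narasimhan (2012) | $O(C^d\log 1/\epsilon)$ | $P\times$ samples |
| Tian and Narasimhan (2015) | $O(C_1^d+C_2\log 1/\epsilon)$ | $P\times$ samples |
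| This paper, local basis | $O(\log 1/\epsilon)$ | $P\,2^{O(\sqrt d)}\log 1/\epsilon$ |
| This paper, bounded strain | $O(\log 1/\epsilon)$ | $O(P\log 1/\epsilon)$ |

**Limitations.** The constants are large, and we report no experiments. Section 7 discusses the scope of the results.

## 2 Related Work

To our knowledge, the bound of Tian and Narasimhan (2015) is the best previous one under relaxed Lipschitz conditions. Descent methods have guarantees for particular image models and low-dimensional transformations (Vural and Frossard 2013; Buchanan et al. 2022).

Registration has long been posed as a labeling problem on a grid (Glocker et al. 2008). Two-dimensional warping can be solved by dynamic programming in time exponential in the image side (Uchida and Sakoe 1999), and we use the same kind of recursion. Our candidate deformations follow the classical covering of Lipschitz functions (Kolmogorov and Tikhomirov 1959). Tian and Narasimhan (2015) already share samples *between* patches. We show how to share them *within* a patch while computing its nearest neighbor exactly, so that the Lipschitz conditions need no extra margin.

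Elastic matching is NP-complete (Keysers and Unger 2003). That result does not cover our setting, in which every deformation is promised to be identifiable. This promise resembles unique decoding in lattices; see Hecht and Safra (2025) and Kudria and Luo (2026). Our reduction borrows signed local assignments (Dinur et al. 2003), isolation by random parities (Valiant and Vazirani 1986; Calabro et al. 2008), and distance amplification by grouping coordinates (Alon et al. 1992).

## 3 The Image Deformation Model

### 3.1 Parameterization

Let $\Omega=[0,Gh]^2$ be the image domain. The landmarks $l_1,\dots,l_K$ are distinct points of $\Omega\cap h\mathbb Z^2$. They form a *regular grid* if all these points are used. A parameter $p$ gives landmark $k$ a displacement $p(k)\in\mathbb R^2$, so $d=2K$.

The basis $B(x)=(b_1(x),\dots,b_K(x))$ is nonnegative and sums to one. Outside $\Omega$ we set $B(x)=B(\pi x)$, where $\pi$ clips each coordinate to $[0,Gh]$. The template $I_0$ is defined on the plane, and the deformed image $I_p$ is given by

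$$W_p(x)=x+B(x)p,\qquad I_p(W_p(x))=I_0(x).$$

The basis is *$s$-local*, for an integer $s\ge1$, if $b_k(x)=0$ whenever $x\in\Omega$ and $\|x-l_k\|_\infty\ge sh$. Bilinear interpolation has $s=1$, and cubic B-splines have $s=2$.

The parameters of size at most $r$ and *strain* at most $\theta>0$ form the set

$$\mathcal P(r,\theta)=\{p:\ \|p\|_\infty\le r,\ \ \|p(k)-p(k')\|_\infty\le\theta\|l_k-l_{k'}\|_1\ \text{ for all }k,k'\}.$$

The unknown $p$ lies in $\mathcal P(r_1,\theta)$. **For $\theta=2r_1/h$ this is the whole cube**, so introducing $\theta$ loses no generality. We assume that $W_q$ is a bijection of the plane for $q\in\mathcal P(r_1,2\theta)$, so that $I_q$ is defined. For the bilinear basis, $\theta<1/4$ ensures this.

### 3.2 Training Samples and Cost

A training sample is a pair $(q,I_q)$. Rendering it also gives the source point $W_q^{-1}(y)$ of each pixel $y$. Since the template determines all images, a sample count alone could hide exponential work. Our algorithm warps one image per sample and one per layer, and we also count all its other arithmetic operations. Evaluating an image norm is taken to cost linear time.

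## 4 Relaxed Lipschitz Conditions

### 4.1 Formulation

Fix $0<\alpha\le\gamma<1$. Layer $t$ has acceptance range $r_t=\gamma^{t-1}r_1$ and a set $[t]$ of patches. Patch $j$ has a finite pixel set $R_j\subset\Omega$, a nonempty landmark set $S_j$, and a norm $\|\cdot\|_j$ on images restricted to $R_j$. In each layer, the sets $S_j$ cover all landmarks.

Let $Q_j\subseteq\Omega$ be an axis-parallel rectangle containing the landmarks of $S_j$ and all points of $\Omega$ within max-norm distance $r_t$ of $R_j$. Let $\rho_t\le Gh$ bound its sides for all $j\in[t]$. The *image size* $P$ is a common bound on the number of pixels, the number of lattice points in $\Omega$, and $\sum_{j\in[t]}(|R_j|+|S_j|)$.

**Assumption 1** (*Relaxed Lipschitz condition*) For each $j\in[t]$ there are $A_j,\Gamma_j,\eta_j$ with $A_j+2\eta_j<\Gamma_j$ such that, for $p_1,p_2\in\mathcal P(r_t,2\theta)$,

$$\Delta p\le\alpha r_t\Rightarrow\Delta I\le A_jr_t,\qquad \Delta p\ge\gamma r_t\Rightarrow\Delta I\ge\Gamma_jr_t.$$

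Here $\Delta p=\|p_1(S_j)-p_2(S_j)\|_\infty$ and $\Delta I=\|I_{p_1}-I_{p_2}\|_j$.

**Assumption 2** (*Pull-back error*) The test image $I$ satisfies $\|I\circ W_q-I_{p-q}\|_j\le\eta_jr_t$ whenever $j\in[t]$, $q\in\mathcal P(r_1,\theta)$ and $\|p-q\|_\infty\le r_t$.

Both follow from the hypotheses of Tian and Narasimhan (2015). The first is their Assumption 1 restricted to a subset of the cube, with $\alpha=\min_j\alpha_j$ and $\gamma=\max_j\gamma_j$. For $I=I_p$, the second is the conclusion of their Theorem 3. As stated here, it also allows noise.

### 4.2 Guaranteed Prediction by Nearest Neighbor

The next lemma is the argument of their Theorem 2. It does not require the candidate images to be stored.

**Lemma 1** *Let $j\in[t]$, $e\in\mathcal P(r_t,2\theta)$ and $\|\tilde I-I_e\|_j\le\eta_jr_t$. Suppose $\mathcal C\subseteq\mathcal P(r_t,2\theta)$ has an element within $\alpha r_t$ of $e$ on $S_j$. Then every minimizer $q$ of $\|\tilde I-I_q\|_j$ over $\mathcal C$ is within $\gamma r_t$ of $e$ on $S_j$.*

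*Proof* By the first implication of Assumption 1, the minimum is at most $(A_j+\eta_j)r_t$. Hence $\|I_e-I_q\|_j\le(A_j+2\eta_j)r_t<\Gamma_jr_t$. Now use the second implication. □

## 5 Construction of the Hierarchy

### 5.1 Intuition

We describe candidates by integer labels on a grid adapted to the layer. Under bounded strain this grid is coarse in the upper layers, so even a large patch involves few labels. When a patch involves many labels, we use locality. The deformed image of one template cell depends on a small block of labels. Repeating a block pattern across the template displays it at many places in one sample.

### 5.2 Candidate Deformations

Fix a layer and write $r=r_t$. Set

$$H=h\max\Big(1,\Big\lfloor\frac{\alpha r}{4\theta h}\Big\rfloor\Big),\quad M=\Big\lceil\frac{2\theta H}{\alpha r}\Big\rceil,\quad \delta=\frac{2\theta H}{M},\quad J=\Big\lceil\frac4\alpha\Big\rceil,\quad L=2J+1.$$

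Since $H\ge\alpha r/(8\theta)$, we have $\alpha r/4\le\delta\le\alpha r$.

A labeling $z:\mathbb Z^2\to\{-J,\dots,J\}^2$ is *admissible* if horizontally or vertically adjacent labels differ by at most $M$ in each component. Place the vector $\delta z(u)$, clipped to $[-r,r]^2$, at the point $Hu$. Interpolate bilinearly, and let $q_z(k)$ be the value at $l_k$. This interpolation only defines landmark displacements. The warp still uses the given basis $B$.

**Lemma 2** (Covering) *For admissible $z$, $q_z\in\mathcal P(r,2\theta)$. Every $e\in\mathcal P(r,2\theta)$ satisfies $\|e-q_z\|_\infty\le\alpha r$ for some admissible $z$.*

*Proof* The interpolant is bounded by $r$, and its partial derivatives by $M\delta/H=2\theta$. This proves the first claim.

For the second, treat each component separately. Let $f(x)$ be $\min_k(e(k)+2\theta\|x-l_k\|_1)$, clipped to $[-r,r]$. This is a $2\theta$-Lipschitz extension of $e$ (McShane 1934). Put $z(u)=\lfloor f(Hu)/\delta+1/2\rfloor$. Then $|z(u)|\le J$. Adjacent values of $f(Hu)/\delta$ differ by at most the integer $M$, so their roundings do too.

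Rounding and clipping cause an error of at most $\delta/2\le\alpha r/2$. If $H=h$, the landmarks are nodes and there is no further error. Otherwise $2\theta H\le\alpha r/2$. The bilinearly weighted mean $\ell_1$ distance from a point to the corners of its square is at most $H$, so interpolation adds at most $\alpha r/2$. □

An *$m$-block* is a translate of $\{0,\dots,m-1\}^2$ in $\mathbb Z^2$. Define the *width* of the layer as

$$w_t=2+\Big\lceil\min\Big(\frac{\rho_t}{h},\ \frac{8\theta\rho_t}{\alpha r_t}\Big)\Big\rceil. \tag{1}$$

Since $w_t\ge2+\lceil\rho_t/H\rceil$, the squares $H(u+[0,1)^2)$ that meet $Q_j$ have all their corner indices in one $w_t$-block. The labels on that block determine $q_z(S_j)$.

### 5.3 Generating Training Samples

**Lemma 3** (Mirrored samples) *For $m\ge2$ there is a set $\mathcal T(m)$ of at most $(m-1)^2L^{2m^2}$ admissible labelings such that every admissible labeling of every $m$-block extends to a member of $\mathcal T(m)$. If $M=1$, the factor $L^{2m^2}$ can be replaced by $9^{m^2-1}L^2$.*

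*Proof* Let $\phi(i)=\operatorname{dist}(i,2(m-1)\mathbb Z)$. For each offset $o\in\{0,\dots,m-2\}^2$ and each admissible labeling $\bar z$ of $\{0,\dots,m-1\}^2$, include

$$z(u)=\bar z\big(\phi(u_1-o_1),\phi(u_2-o_2)\big).$$

This is admissible because $\phi$ sends adjacent integers to adjacent integers. Given a block, choose $o$ congruent to its lower left corner modulo $m-1$. The displayed coordinate map is then an isometry from that block onto $\{0,\dots,m-1\}^2$, so all its admissible labelings occur.

There are at most $L^{2m^2}$ choices of $\bar z$. If $M=1$, choose labels along a spanning tree. The root has $L^2$ options and every other node has at most 9. □

### 5.4 The Algorithm

Merging patch predictions can increase the strain. We restore the strain bound with the componentwise map

$$(\Pi g)(k)=\operatorname{clip}_{[-r_1,r_1]}\ \min_{k'}\big(g(k')+\theta\|l_k-l_{k'}\|_1\big).$$

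This is an $\ell_1$ distance transform. Two sweeps along each lattice row and column compute it in $O(P)$ operations (Felzenszwalb and Huttenlocher 2012).

**Lemma 4** *For any $g$ and any $p\in\mathcal P(r_1,\theta)$, we have $\Pi g\in\mathcal P(r_1,\theta)$ and $\|\Pi g-p\|_\infty\le\|g-p\|_\infty$.*

*Proof* Minima and clipping preserve the Lipschitz bound and are nonexpansive in the max norm. Moreover $\Pi p=p$. □

The algorithm has two variants.

* **General variant.** The samples of layer $t$ are $(q_z,I_{q_z})$ for $z\in\mathcal T(w_t)$. The candidate set $\mathcal C_t$ consists of these $q_z$.
* **Local variant.** The basis is $s$-local and the patch norms are $\ell_a$ norms over pixels, $1\le a\le\infty$. The samples are $(q_z,I_{q_z})$ for $z\in\mathcal T(2s)$. The set $\mathcal C_t$ consists of $q_z$ for *all* admissible $z$.

**Algorithm 1** Set $\hat p^0=0$. For $t=1,\dots,T$:

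1. Rectify the test image: $I^t=I\circ W_{\hat p^{t-1}}$.
2. For each $j\in[t]$, find $q_j\in\mathcal C_t$ minimizing $\|I^t-I_{q_j}\|_j$.
3. Let $\tilde p(k)$ be the mean of $q_j(k)$ over the patches with $k\in S_j$.
4. Set $\hat p^t=\Pi(\hat p^{t-1}+\tilde p)$.

## 6 Analysis of the Algorithm

### 6.1 Global Convergence

**Theorem 1** (Global convergence) *Let $p\in\mathcal P(r_1,\theta)$, and let Assumptions 1 and 2 hold for $t\le T$. Both variants satisfy $\|\hat p^T-p\|_\infty\le\gamma^Tr_1$. Thus $T=\lceil\log_{1/\gamma}(r_1/\epsilon)\rceil$ layers give accuracy $\epsilon$.*

*Proof* We show by induction that $\hat p^{t-1}\in\mathcal P(r_1,\theta)$ and $\|p-\hat p^{t-1}\|_\infty\le r_t$. Both hold for $t=1$.

Given both, the residual $e=p-\hat p^{t-1}$ lies in $\mathcal P(r_t,2\theta)$, and $\|I^t-I_e\|_j\le\eta_jr_t$ by Assumption 2. Some member of $\mathcal C_t$ is within $\alpha r_t$ of $e$ on $S_j$. This follows from Lemma 2, combined in the general variant with Lemma 3 and the remark after (1).

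By Lemma 1, $q_j$ is within $\gamma r_t=r_{t+1}$ of $e$ on $S_j$. Averaging preserves this bound, so $\|\hat p^{t-1}+\tilde p-p\|_\infty\le r_{t+1}$. Lemma 4 completes the step. □

### 6.2 The Number of Samples Needed

The local variant must search exponentially many candidates using only $\mathcal T(2s)$. We group the pixels by the template cell they come from. The groups vary with the candidate, but each depends on few labels, even when displacements span many cells.

Partition the plane into cells $C_u=\{x:\pi x\in H(u+[0,1)^2)\}$, and let $D_u=u+\{1-s,\dots,s\}^2$. For $a<\infty$ define

$$E_{j,u}(z)=\sum_{y\in R_j\cap W_{q_z}(C_u)}|I^t(y)-I_{q_z}(y)|^a.$$

For $a=\infty$, replace sums by maxima and omit the powers throughout. An empty maximum is zero.

**Lemma 5** (Exact factorization) *For an $s$-local basis and admissible $z$, the term $E_{j,u}(z)$ depends only on the labels on $D_u$, and*

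$$\|I^t-I_{q_z}\|_j^a=\sum_{u:\ C_u\cap Q_j\ne\emptyset}E_{j,u}(z). \tag{2}$$

*Proof* Since $W_{q_z}$ is bijective, the sets $W_{q_z}(C_u)$ partition the plane. If $y=W_{q_z}(x)\in R_j$, then $\|\pi x-y\|_\infty\le\|x-y\|_\infty\le r_t$. So $\pi x\in Q_j$, which proves (2).

Suppose $x\in C_u$ and $b_k(x)\ne0$. Then $\|l_k-\pi x\|_\infty<sh$. Both $H$ and the coordinates of $l_k$ are multiples of $h$, so $l_k\in H(u+[1-s,s]^2)$. Hence the labels on $D_u$ determine $q_z(k)$, and thus the restriction of $W_{q_z}$ to $C_u$. This restriction determines the pixels in $E_{j,u}$ and their values $I_{q_z}(W_{q_z}(x))=I_0(x)$. □

**Theorem 2** (The number of samples needed) *Let $L=2\lceil4/\alpha\rceil+1$, and let $N_t$ be the number of samples in layer $t$.*

*(a) The general variant has $N_t\le w_t^2L^{2w_t^2}$ and uses $O(PN_t)$ operations in that layer.*

*(b) The local variant has*

$$N_t\le(2s-1)^2L^{8s^2}$$

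*and uses $P\,L^{O(s(w_t+s))}$ operations in that layer. If $\alpha r_t\ge2\theta h$, then $N_t=O_s(\alpha^{-2})$.*

*Proof* The sample counts follow from Lemma 3, since $\alpha r_t\ge2\theta h$ implies $M=1$. In (a), step 2 compares each patch with each sample.

For (b), fix $j$. One pass over $R_j$ for a sample $z$ computes all the terms $E_{j,u}(z)$. Store each under the key $(u,z|_{D_u})$. By Lemmas 3 and 5, the samples fill these tables for every admissible labeling of every relevant $D_u$.

The blocks $D_u$ in (2) lie in one block of side $\bar w=w_t+2s-2$. Every admissible labeling of that block extends to $\mathbb Z^2$ by Lemma 3, so it suffices to minimize over these labelings.

Visit the nodes of this block row by row. Each $D_u$, and each adjacent pair, lies within $2s\bar w$ consecutive nodes. For every labeling of the last $2s\bar w$ nodes visited, keep the least cost of an admissible partial labeling that ends with it. When a node is added, check its adjacency constraints and add the terms that it completes.

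There are $\bar w^2$ steps, at most $L^{4s\bar w}$ states, and $L^2$ extensions per state. Backtracking gives an exact minimizer, of which the algorithm needs only $q_j(S_j)$. Summing over patches proves the bound. □

**Corollary 1** (Dimension-free estimation) *Fix $\alpha$ and $\gamma$, and let $T$ be as in Theorem 1. In each of the following cases, $O(T)$ samples give accuracy $\epsilon$, with a constant independent of $d$.*

*(i) The basis is $s$-local for fixed $s$, and the norms are $\ell_a$ norms. The strain and the patch sizes are unrestricted. The time is $PT\,2^{O(\sqrt d)}$.*

*(ii) The quantities $\theta\rho_t/r_t$ are bounded by a constant. The basis and the norms are unrestricted. The time is $O(PT)$.*

*Proof* In (i), the $K$ supports cover $\Omega$, so $K(2sh)^2\ge(Gh)^2$. Hence $w_t\le3+2s\sqrt K$. In (ii), $w_t=O(1)$ by (1). Apply Theorem 2. □

Tian and Narasimhan (2015) take $r_t$ to be the patch radius in practice. For square patches this gives $\rho_t\le4r_t$, so (ii) applies whenever the strain is bounded. The set $\mathcal P(r_1,\theta)$ has nonempty interior, so their bound is still exponential in $d$ on it.

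As in their theorem, $\alpha$ is a property of the template and may deteriorate as landmarks are added. The sample count in (i) is a fixed polynomial in $1/\alpha$, whereas their term $C_1^d$ equals $\alpha^{-d}$.

### 6.3 The Running Time Needed

We now show that the time in (i) is close to optimal. A *dyadic instance* has a regular grid with $G$ a power of two, pixels $\Omega\cap\mathbb Z^2$, and the max norm on images. Layer $t$ divides $\Omega$ into closed squares of side $\max(h,2^{1-t}Gh)$, and each patch consists of the pixels and landmarks of one square. The constants are

$$r_1=32,\qquad\gamma=1/2,\qquad\alpha=2^{-23},\qquad\eta_j=2^{-24},\qquad\theta=64/h.$$

Thus Assumption 1 concerns the whole cube. The basis, template and test image are given by formulas that can be evaluated in polynomial time.

**Theorem 3** (Optimality of the exponents) *Fix a noise level $\nu>0$ and an integer $T\ge1$. There is a constant $h$ with the following property. Consider dyadic instances in which Assumption 1 holds for all $t$, Assumption 2 holds for $t\le T$, and $\sup|I-I_p|\le\nu$. Suppose that, for some $c>0$, a randomized algorithm estimates $p$ within $r_1/2$ with probability at least $2/3$, either*

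*(a) in time $2^{O(d^{1-c})}$ on all such instances, or*

*(b) in time $2^{O(d^{1/2-c})}$ on those with the bilinear basis.*

*Then, for some $c'>0$, 3-SAT with $n_0$ clauses has a randomized algorithm running in time $2^{O(n_0^{1-c'})}$.*

This conclusion contradicts the randomized form of the Satisfiability Hypothesis (Stearns and Hunt 1990). We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026 (see Brunner et al. 2026).

*Proof* We use the PCP theorem of Dinur (2007), with the degree reduction of Papadimitriou and Yannakakis (1991). There are constants $D,c_0>0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas $\varphi$ with $n\le n_0(\log n_0)^{O(1)}$ variables, each in at most $D$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least $c_0n$ clauses of $\varphi$.

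Assume $c<1/2$ and apply Lemma 6 (Appendix 1) to $\varphi$ with $\sigma=c/36$. It gives a linear system of size $O(n^{1+c})$. Lemmas 7 and 8 (Appendices 2 and 3) convert this into a dyadic instance, with $d=O(n^{1+c})$ in case (a) and $d=O(n^{2+2c})$ in case (b).

Run the estimator for its allotted time, which is $2^{O(n^{1-c^2})}$ in both cases. Decode an assignment, and accept if it violates fewer than $c_0n$ clauses. An unsatisfiable input is never accepted. A satisfiable one is accepted with probability at least $2^{-O(n^{1-\sigma})}$. Repeating the experiment decides satisfiability in time $2^{O(n^{1-\sigma}+n^{1-c^2})}$. □

## 7 Limitations and Future Work

The improvement concerns the dependence on $d$. Our coefficient of $\log1/\epsilon$ can exceed the earlier one, so the earlier bound may be smaller when there are few degrees of freedom. Our sample counts also hold when $p$ lies on a low-dimensional manifold, but the running time does not exploit that structure.

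The lower bound is conditional, uses the max norm, and requires tolerance to arbitrarily small constant noise. We have not proved it for exact images. It also remains open whether $O(\alpha^{-2})$ samples per layer suffice for the local variant at the finest scales.

## 8 Conclusion

The term $C_1^d$ in hierarchical data-driven descent comes from storing every candidate as a whole image. With a local basis, the exact nearest neighbor can be assembled from a constant number of samples, in time whose exponent $\sqrt d$ is conditionally optimal up to subpolynomial factors. With bounded strain and proportional patches, constant sample counts and linear time per layer are possible for every basis and norm.

## Appendix 1: From Formulas to Rigid Linear Systems

An *additive system* has two pinned unknowns, $z_0=0$ and $z_1=1$, and equations of the form $z_a+z_b=z_c$. Equalities are expressed using $z_0$. Its size is the number of unknowns and equations. It is *rigid* if the homogeneous system has no nonzero solution with entries in $\{-1,0,1\}$. A rigid system has at most one Boolean solution.

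**Lemma 6** *Fix $D$ and $0<\sigma<1/10$. A randomized polynomial-time procedure maps a 3-CNF formula on $n$ variables, each in at most $D$ clauses, to an additive system of size $O(n^{1+36\sigma})$. If the formula is satisfiable and $n$ is large, the following holds with probability at least $2^{-O(n^{1-\sigma})}$. The system is rigid and has a Boolean solution, in which $n$ designated unknowns form an assignment violating at most $n^{1-2\sigma}$ clauses.*

*Proof* Put $\zeta=n^{-\sigma}$. For large $n$, a set of at most $Dn$ elements has at most $2^{\zeta n}$ subsets of size at most $2\zeta^2n$. We use this count repeatedly.

Let $k$ be the least odd integer with $k\ge\zeta^{-3}$. A *random parity* is the sum modulo 2 of $k$ variables drawn independently and uniformly. It vanishes on a vector of Hamming weight $\omega$ with probability

$$\tfrac12\big(1+(1-2\omega/n)^k\big)\le\tfrac12\big(1+e^{-2k\omega/n}\big)\le e^{-0.4\min(1,\,k\omega/n)}. \tag{3}$$

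**Step 1: Isolation.** Let $V_u$ be the set of assignments violating at most $uD\zeta^4n$ clauses. Since $1\le|V_u|\le2^n$, some $u<\lceil1/\zeta\rceil$ satisfies $|V_{u+1}|\le2^{\zeta n}|V_u|$. Put

$$\ell=\Big\lceil\frac{\log_2|V_{u+1}|+\zeta n+1}{1-6\zeta}\Big\rceil\le\log_2|V_u|+O(\zeta n).$$

The procedure guesses $\ell$ uniformly from $\{1,\dots,2n\}$. It draws $\ell$ random parities with uniform right-hand sides, which we call *hash equations*.

Call $x\in V_u$ *isolated* if it satisfies all hash equations and there is no pair $(y,E)$ with the following properties:

* $y\in V_{u+1}$ has Hamming distance more than $\zeta^2n$ from $x$;
* $E$ is a set of at most $\zeta^4n$ variables;
* $y$ satisfies every hash equation that has no variable in $E$.

Condition on $x$ satisfying the hash equations. Their left-hand sides remain independent random parities. Fix $(y,E)$ with the first two properties. By (3), one equation meets $E$ or holds at $y$ with probability at most

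$$k\zeta^4+\tfrac12(1+e^{-2/\zeta})\le\tfrac12+2\zeta\le2^{-(1-6\zeta)}.$$

There are at most $|V_{u+1}|2^{\zeta n}$ such pairs. By a union bound, $x$ is isolated with unconditional probability at least $2^{-\ell-1}$.

Taking $E=\emptyset$ shows that any two isolated assignments are within distance $\zeta^2n$. So at most $2^{\zeta n}$ are isolated at once, and one exists with probability at least $|V_u|2^{-\ell-1-\zeta n}\ge2^{-O(\zeta n)}$. Let $x^*$ be the lexicographically first.

The assignment $x^*$ violates at most $uD\zeta^4n\le\zeta^2n$ clauses. Guess this set of clauses and delete it. The guess is right with probability at least $2^{-\zeta n}$.

**Step 2: Checks.** Draw $\lceil\zeta n\rceil$ more random parities with uniform right-hand sides, called *checks*. For $1\le\omega\le2\zeta^2n$ we have $\min(1,k\omega/n)\ge\omega/(2\zeta^2n)$. By (3), all checks vanish on a given vector of weight $\omega$ with probability at most $e^{-0.2\omega/\zeta}$. Since $\sum_{\omega\ge1}(ne^{-0.2/\zeta})^\omega=o(1)$, with probability $1-o(1)$:

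(C) Every nonzero binary vector on which all checks vanish has weight more than $2\zeta^2n$.

Independently, $x^*$ matches their right-hand sides with probability $2^{-\lceil\zeta n\rceil}$.

**Step 3: Tags.** For each variable $i$, let $U_i$ consist of $i$ and $g=\lceil3\zeta^{-6}\rceil$ independent uniform variables. Except with probability at most $4^n(1-\zeta^2)^{g\zeta^4n}\le4^ne^{-3n}$:

(T) Every set of more than $\zeta^2n$ variables meets all but at most $\zeta^4n$ of the sets $U_i$.

All the favorable events so far occur together with probability at least $2^{-O(\zeta n)}$. Assume that they do.

**Step 4: The system.** The *constraints* are the retained clauses, the hash equations and the checks. Split each parity constraint into a chain of parity relations on at most three variables, using private auxiliary variables for its partial sums. Call these relations and the retained clauses *gates*.

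The *scope* of a constraint consists of its auxiliary variables and the sets $U_i$ of its original variables. Each $U_i$ also counts as a scope. There are $O(n)$ scopes, each of size $O(kg)=O(\zeta^{-9})$.

For each nonempty subset $S$ of a scope with $|S|\le4$, and each $X\subseteq\{0,1\}^S$, introduce one unknown $z_{S,X}$. Impose the following equations:

* $z_{S,X}+z_{S,Y}=z_{S,X\cup Y}$ for disjoint $X,Y$, and $z_{S,\{0,1\}^S}=1$;
* $z_{S,\{a\}}=0$ if $a$ violates a gate whose variables lie in $S$;
* $z_{S',X}=z_{S,\{a:\,a|_{S'}\in X\}}$ for nonempty $S'\subset S$.

The size is $O(n\zeta^{-36})$. Extend $x^*$ by its partial sums, and let $z_{S,X}$ indicate whether $x^*|_S\in X$. This is a Boolean solution, with $z_{\{i\},\{1\}}=x_i^*$.

**Step 5: Rigidity.** Let $\xi$ be a homogeneous solution with entries in $\{-1,0,1\}$. Each $\xi_S:X\mapsto\xi_{S,X}$ is a signed measure of total mass zero with values in $\{-1,0,1\}$. So it is zero, or it is a difference of point masses $\delta_a-\delta_b$, where $a\ne b$ both satisfy the gates in $S$.

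Put $v_i=\xi_{\{i\},\{1\}}$. Taking marginals gives $v|_S=0$ in the first case and $v|_S=a-b$ in the second. In particular, $v$ has even sum over each parity gate. If $v$ vanishes on the original variables, it therefore vanishes on the partial sums, and $\xi=0$.

Suppose otherwise. All checks vanish on $v$ modulo 2. By (C), $v$ is nonzero on more than $2\zeta^2n$ original variables. By (T), the set $E=\{i:v|_{U_i}=0\}$ has at most $\zeta^4n$ elements.

Consider a scope $U$ containing some $j$ with $v_j\ne0$. For $j\in S\subseteq U$ with $|S|\le4$, the measure $\xi_S$ has one positive and one negative atom. These atoms restrict to the atoms of $\xi_{\{i,j\}}$ for $i\in S$. They thus define $a,b\in\{0,1\}^U$. Applying this to $S\cup\{j\}$ and taking marginals gives

$$\xi_S=\delta_{a|_S}-\delta_{b|_S}\qquad(S\subseteq U,\ 1\le|S|\le3), \tag{4}$$

and shows that $a$ and $b$ satisfy all gates in $U$.

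For an original variable $i\notin E$, choose $j(i)\in U_i$ with $v_{j(i)}\ne0$. Let $x_i^+$ and $x_i^-$ be the $i$-th coordinates of the positive and negative atoms of $\xi_{\{i,j(i)\}}$. For $i\in E$, set both to zero. Then $x^+-x^-=v$ on the original variables.

If a constraint has no variable in $E$, apply (4) to its scope. On its original variables, $x^+$ agrees with $a$ and $x^-$ with $b$, so both satisfy the constraint. Hence they violate only deleted clauses and clauses meeting $E$, and so lie in $V_{u+1}$. Since $x^*$ is isolated, both are within distance $\zeta^2n$ of it. Then $v$ is nonzero on at most $2\zeta^2n$ original variables, a contradiction. □

## Appendix 2: Placing the Equations on a Grid

A *site system* has an unknown $z_k$ at each landmark of a regular grid, and congruences $c_e\cdot z\equiv\beta_e\pmod{15}$. Each $c_e$ is a nonnegative integer vector with sum $|c_e|\in\{15,16,30,60\}$. Each congruence has a *site* $x_e\in\Omega$ with $B(x_e)=c_e/|c_e|$.

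We require that sites and landmarks be distinct points of $(h/240)\mathbb Z^2$, that $b_k(l_k)=1$, and that

$$\|B(x)-B(x')\|_1=O(\|x-x'\|_\infty/h) \tag{5}$$

with an absolute constant. Rigidity is defined as before, using the homogeneous congruences.

**Lemma 7** *An additive system of size $n'$ can be converted in polynomial time into a site system with $K=O(n'^2)$ and the bilinear basis, or with $K=O(n')$ and another basis. Rigidity is preserved. Boolean solutions correspond bijectively, by reading designated landmarks.*

*Proof* Write $z_{00},z_{10},z_{01},z_{11}$ for the corners of a grid cell. At relative position $\big(f_1/(f_0+f_1),\,g_1/(g_0+g_1)\big)$, the bilinear weights are proportional to $f_ig_j$. This provides the following forms, together with their rotations and reflections.

| Name | $f$ | $g$ | Coefficient sum | Form modulo 15 |
|---|---|---|---|---|
| Pin | $(1,15)$ | $(1,0)$ | 16 | $z_{00}$ |
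| Copy | $(1,14)$ | $(1,0)$ | 15 | $z_{00}-z_{10}$ |
| Add | $(1,1)$ | $(1,14)$ | 30 | $z_{00}+z_{10}-z_{01}-z_{11}$ |
| Cross | $(1,4)$ | $(1,11)$ | 60 | $(z_{00}-z_{11})+4(z_{10}-z_{01})$ |

The right-hand side is 0 or 1 for a pin and 0 otherwise. On $\{-1,0,1\}$ each form has absolute value at most 10, so each congruence is an equality. The last form vanishes exactly when both brackets do.

Give each unknown a column of landmarks joined by copies. Give each equation three rows. Space the rows and the columns ten cells apart. Along each row, run a wire of copies from the column of the corresponding unknown to the right margin.

Where a row meets another column, use a cross, with local coordinates centered at the meeting point. The row wire passes through $(0,0),(1,1),(2,1),(2,0)$, and the column wire through $(0,1),(1,0),(1,-1),(0,-1)$. In the margin, lead the three wires of an equation to consecutive corners of an add cell, and pin its fourth corner to zero. Pin the columns of $z_0,z_1$ to their values and all unused landmarks to zero.

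The grid has side $O(n')$. In any Boolean solution or homogeneous ternary solution, the wires are constant, and their values satisfy the original or homogeneous equations respectively. Conversely, such values extend uniquely to the grid.

For the second construction, give each unknown one landmark and each equation one cell, with center $x_e$. For $z_a+z_b=z_c$, take the coefficients of $z_a+z_b+14z_c$. In that cell, replace the bilinear basis $B$ by $(1-\psi)B+\psi c_e/16$, where $\psi(x)=1-2\|x-x_e\|_\infty/h$. This preserves (5) and leaves the cell edges unchanged, so pins work as before.

In both constructions, pad the grid with pinned landmarks until $G$ is a power of two. □

## Appendix 3: From Site Systems to Images

**Lemma 8** *Fix $\nu$ and $T$, and let $h$ be a sufficiently large multiple of 240. From a site system one can construct a template and a test image in polynomial time, with the following property. If the system is rigid and has a Boolean solution $z$, they form an instance as in Theorem 3 with $p(k)=(64z_k-32,\,0)$. In particular, an estimate within $r_1/2=16$ determines $z$.*

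*Proof* All implied constants are absolute, and $o(1)$ refers to $h\to\infty$, uniformly in $K$ and $t$. Let $\chi(x)$ be $2-\|x\|_\infty/\sqrt h$ clipped to $[0,1]$. Put $\lambda_e=960/|c_e|\in\{64,60,32,16\}$ and $\mu=2^{-9}$. Writing $x=(x^1,x^2)$, define $I_0=F+\mu F'$, where

$$F(x)=\sum_k\chi(x-l_k)\Big(\cos\frac{2\pi x^1}{64}+\cos\frac{2\pi x^2}{128}\Big),\qquad F'(x)=\sum_e\chi(x-x_e)\cos\frac{2\pi x^1}{\lambda_e}.$$

For large $h$ the cutoffs have disjoint supports, and $F$, $F'$ and $I_0$ are $\frac12$-Lipschitz in the max norm. By (5), $x\mapsto B(x)q$ is $\frac12$-Lipschitz when $\|q\|_\infty\le32$. So $W_q$ is a bijection and $I_q$ is 1-Lipschitz.

Fix a patch $j$ in layer $t$. Let $r=r_t$, let $\|p_1\|_\infty,\|p_2\|_\infty\le r$, and write $v=p_1-p_2=(v^1,v^2)$.

**Upper bounds on $\Delta I$.** For $y\in R_j$, let $x=W_{p_1}^{-1}(y)$ and $x'=W_{p_2}^{-1}(y)$. Both are within $r$ of $y$, and $x-x'=(B(x')-B(x))p_2-B(x)v$. Hence

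$$\|x-x'\|_\infty\le\min\big(2r,\ 2\|B(x)v\|_\infty\big).$$

In the top layer this gives $\Delta I\le\Delta p$, so we may take $A_j=2^{-23}$.

In lower layers, the term $\mu F'$ contributes at most $\mu r$. The term $F$ contributes only if $x$ and $y$ are within $O(\sqrt h)$ of a landmark $l_k$. Then $k\in S_j$, because the patch is a union of grid cells. By (5), $\|B(x)v\|_\infty\le\Delta p+o(1)r$. So $\Delta I\le\Delta p+(\mu+o(1))r$, and we may take $A_j=2^{-8}$.

**Lower bounds on $\Delta I$.** Let $\lambda\le128$ be a multiple of 4. Over any 128 consecutive integers $i$,

$$\max_i\Big|\cos\frac{2\pi(i-a)}\lambda-\cos\frac{2\pi(i-a')}\lambda\Big|\ge\sqrt2\,\Big|\sin\frac{\pi(a-a')}\lambda\Big|\ge\frac{\operatorname{dist}(a-a',\lambda\mathbb Z)}{64}.$$

The first inequality follows from the product formula, applied at two integers a quarter period apart.

Let $x_*$ be a landmark or site in the patch. The patch contains a $128\times128$ pixel block within distance 128 of $x_*$. On this block, (5) gives $W_{p_i}^{-1}(y)=y-B(x_*)p_i+O(r/h)$, and the cutoff equals one at these source points. The two waves at a landmark can be separated by averaging over rows or columns, since both have mean zero. Therefore, for $k\in S_j$ and each site $x_e$ in the patch,

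$$\Delta I\ge\tfrac1{64}\max\big(\operatorname{dist}(v^1(k),64\mathbb Z),\ |v^2(k)|\big)-o(1)r, \tag{6}$$

$$\Delta I\ge\tfrac{\mu}{64}\operatorname{dist}\big(c_e\cdot v^1/|c_e|,\ \lambda_e\mathbb Z\big)-o(1)r. \tag{7}$$

For $t\ge2$ we have $\|v\|_\infty\le32$, so (6) gives $\Delta I\ge\Delta p/64-o(1)r$. We may take $\Gamma_j=2^{-7}-o(1)>A_j+2\eta_j$.

For $t=1$, suppose $\Delta p\ge16$. If the maximum in (6) is at least $1/4$ for some $k$, then $\Delta I\ge2^{-8}-o(1)$. Otherwise $v^1$ is within $1/4$ of $64\xi$ for a nonzero $\xi\in\{-1,0,1\}^K$. By rigidity, $c_e\cdot\xi\not\equiv0\pmod{15}$ for some $e$. The distance in (7) is then at least $64/|c_e|-1/4>1/2$, so $\Delta I\ge2^{-16}-o(1)$. We may take $\Gamma_j=2^{-21}-o(1)$, which exceeds $A_j+2\eta_j=2^{-22}$. Assumption 1 thus holds in every layer.

**The test image.** Obtain $I$ from $I_0$ by leaving the cutoffs in place and shifting the waves horizontally. Shift by 32 at each landmark and by $64\beta_e/|c_e|-32$ at site $e$. This construction does not use $z$.

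Modulo the relevant periods, these shifts equal the horizontal components of $B(l_k)p$ and $B(x_e)p$. Near each cutoff, the displacement differs from its value at the center by $O(h^{-1/2})$. Displacing the cutoff also changes it by $O(h^{-1/2})$. Hence $\sup|I-I_p|=O(h^{-1/2})\le\nu$.

**Pull-back error.** We argue as in Appendix 2 of Tian and Narasimhan (2015). Let $\|q\|_\infty\le32$ and $\|p-q\|_\infty\le r_t$, and put $x=W_{p-q}^{-1}(y)$. Then $I_{p-q}(y)=I_p(W_p(x))$, and

$$W_q(y)-W_p(x)=(B(y)-B(x))q=O(r_t/h).$$

Consequently $\|I\circ W_q-I_{p-q}\|_j=O(h^{-1/2}+r_t/h)$. For large $h$ this is at most $\eta_jr_t$ for all $t\le T$, which is Assumption 2. □
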